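# The Price of Squared Error as a Proxy in Lossy Source Coding

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much is lost when a source code is designed for a weighted squared error but judged by the square of an arbitrary norm on $\mathbb R^m$. The source is any i.i.d. source with finite second moment, and the weights are fixed before it is known. The code is any asymptotically optimal code for the weighted squared error, and it may use $k$ more nats per source vector than the best code for the true measure.

For every norm and weighting, and $k\ge4$, we determine the worst-case ratio of the two distortions, up to absolute constants in the ratio and in $k$. For the worst norm with its best weighting, the ratio has order $m$ when $k\le\sqrt{m\log m}$, and order $e^{-2k/m}\log m$ when $k\ge m$. In between it has order $(m/k)^2\log m$, up to a factor $\log(em/k)$. Thus $\frac12\log\log m+O(1)$ extra nats per dimension always remove the loss, and are needed in the worst case. For $\ell_p$ pooling of linear transform coefficients, with $2\le p<\infty$ and $k\le m$, we find the exact order. For log-concave sources, weights adapted to the source and the rate lose at most a factor $O(\log^2m)$ with no extra rate.

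## I. Introduction

### A. Problem Formulation

Let $\{X_i\}_{i\ge1}$ be an i.i.d. source with values in $\mathbb R^m$, for instance a sequence of images with $m$ pixels each. The distortion measure of interest is

$$\tilde\rho(x,y)=\|x-y\|^2$$

for some norm $\|\cdot\|$. Suppose that our only codes come from an oracle for weighted squared error. We give the oracle a positive definite matrix $A$ and a rate. It returns a code of that rate that is nearly optimal for

$$\rho(x,y)=(x-y)^TA(x-y),$$

and we have no further control over this code. Can $A$ be chosen, from the norm alone, so that whichever code is returned is also nearly optimal for $\tilde\rho$? If not, how much extra rate makes up the difference?

Niesen, Shah, and Wornell [1] introduced this oracle model. They found the best guarantee for a given source and a given pair of distortion measures, and they posed the problem of choosing a good tractable measure. Their guarantee is an optimization over joint distributions, and it does not reveal how well the best choice performs. Their rate-independent bound, with John's ellipsoid as the weighting, gives a loss of a factor $m$ in distortion. We determine when, and by how much, this can be improved.

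### B. Related Work

In [2], only the encoder is mismatched, and the codebook is designed for the true measure. In [3], the codebook must serve all quadratic measures, but the encoder knows which one is in force. Here, as in [1], neither the encoder nor the decoder uses the true measure.

In [4], quantizers that are optimal for one power of a norm are shown to retain the optimal decay rate for a range of other powers. That result concerns fixed dimension and high resolution, under conditions on the source. Dithered quantizers [5], [6] approach the rate-distortion function within a source-independent gap, and companding [7] adapts squared-error quantizers to locally quadratic measures at high resolution. These are guarantees for particular constructions, whereas we need one for every code that the oracle may return.

Our first step uses the optimality condition for test channels in [8], whose second-order consequences were studied in [9]. We combine it with Talagrand's subgaussian comparison theorem [10], in the form proved by van Handel [11].

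The worst-case upper bounds use the estimates of Paouris and Pathak [12] on mean width and metric entropy. The sharp reverse Urysohn inequality of [12], [13] is the geometric origin of the term $\frac12\log\log m$. These geometric results are not ours. Our contributions are the guarantees for arbitrary sources and codes, the characterization of the loss, and the converses.

### C. Perceptual Distortion Measures

The perceptual measures reviewed in [1] apply a front end and a linear transform, weight the coefficients, and pool their errors in an $\ell_p$ norm, usually with $2\le p\le4$. An invertible front end can be absorbed into the source. With fixed weights and squared pooling, this leaves

$$\tilde\rho(x,y)=\|\mathbf W(x-y)\|_p^2, \tag{1}$$

where $\mathbf W$ has rank $m$ and any number of rows. We treat both (1) and general norms. Weights that depend on $x$ are not covered.

### D. Outline of Results

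- What does the error of a good squared-error code look like? For every source, it is a subgaussian vector plus a remainder controlled by the suboptimality of the code (Theorem 1). For entropy-constrained quantizers that cannot be improved by splitting a cell, there is no remainder, at any blocklength (Theorem 2).
- What makes a weighting a good model of a norm? Up to constants, the loss is determined by a covering radius of the unit ball and a Gaussian width of the dual ball (Theorem 3).
- How large is the loss for the best weighting? Theorem 4 answers this for the class of all norms, with a logarithmic gap in one range of $k$. Theorem 5 gives the exact order for (1) when $2\le p<\infty$ and $k\le m$.
- Is extra rate always needed? For log-concave sources, weights that may depend on the source and the rate achieve a polylogarithmic loss without it (Theorem 6).

### E. Organization

Section II states the results, Section III proves them, and Section IV lists what remains open.

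## II. Main Results

Throughout, $m\ge2$, logarithms are natural, and $C,c>0$ are absolute constants that may change between occurrences. The Euclidean norm is $|\cdot|$, and $G$ is a standard Gaussian vector. Sources are i.i.d. with a distribution $P$ on $\mathbb R^m$ that has finite second moment. We write $\Gamma$ for the class of weighted squared errors and $\widetilde\Gamma$ for the class of squared norms.

Let $\mathsf D_\rho(R)$ be the distortion-rate function. As in [1], let

$$\mathsf D_{\rho,\tilde\rho}(R,D)\triangleq\sup\{\mathbb E\tilde\rho(X,Y):\ X\sim P,\ I(X;Y)\le R,\ \mathbb E\rho(X,Y)\le D\}.$$

For $R>0$, define

$$\mathsf M_{\rho,\tilde\rho}(R)\triangleq\lim_{\Delta\downarrow0}\mathsf D_{\rho,\tilde\rho}\big(R,\mathsf D_\rho(R)+\Delta\big).$$

By [1, Theorems 1 and 2], this is the largest limiting $\tilde\rho$-distortion of a sequence of rate-$R$ codes whose $\rho$-distortion tends to $\mathsf D_\rho(R)$.

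For $k\ge0$, the *loss* $\mathsf L_{\rho,\tilde\rho}(k)$ is the smallest $L$ such that

$$\mathsf M_{\rho,\tilde\rho}(R+k)\le L\,\mathsf D_{\tilde\rho}(R)\qquad\text{for every source and every }R>0 .$$

Since $\mathsf D_{\tilde\rho}$ is nonincreasing, so is $\mathsf L_{\rho,\tilde\rho}$. We drop the subscripts of $\mathsf M$ and $\mathsf L$ when they are clear.

The substitution $x\mapsto A^{1/2}x$ turns any $\rho\in\Gamma$ into the unweighted squared error, and any norm into another norm. We may therefore take $A=I$ whenever convenient.

### A. The Error of Codes Designed for Squared Error

A random vector $S$ is *$s$-subgaussian* if $\mathbb E\exp\langle t,S\rangle\le\exp(s^2|t|^2/2)$ for all $t$.

**Theorem 1.** *Let $\rho(x,y)=|x-y|^2$, and let $R,s>0$ satisfy*

$$\mathsf D_\rho(R+r)\ge\mathsf D_\rho(R)-s^2r\qquad\text{for all }r\ge0. \tag{2}$$

*Suppose $X\sim P$, $I(X;Y)\le R$, and $\mathbb E|X-Y|^2\le\mathsf D_\rho(R)+\Delta$. Then, on an enlarged probability space, $X-Y=S+V$, where $S$ is $s$-subgaussian and*

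$$\mathbb E|S|^2\le\mathbb E|X-Y|^2,\qquad \mathbb E|V|^2\le2\Delta .$$

*Consequently, for every $\tilde\rho\in\widetilde\Gamma$,*

$$\mathsf D_{\rho,\tilde\rho}\big(R,\mathsf D_\rho(R)+\Delta\big)\le C(s^2+\Delta)\,\mathbb E\|G\|^2. \tag{3}$$

*Remark.* The source enters (3) only through the slope $s^2$. For a white Gaussian source, the optimal error is distributed as $sG/\sqrt2$, with $s$ the smallest value allowed in (2). So at $\Delta=0$, the bound (3) is tight up to the constant for every norm.

The next result needs neither long blocks nor global optimality. Consider a partition of $\mathbb R^n$ into countably many cells, and let $q(X)$ be the centroid of the cell containing $X$. Assume that the cell index has finite entropy $H$. Entropy-constrained design [14] seeks to minimize

$$\mathbb E|X-q(X)|^2+2s^2H.$$

Call $q$ *$s$-stable* if this cost cannot be lowered by cutting one cell with a hyperplane and reproducing the two parts by their centroids. Every global minimizer is $s$-stable.

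**Theorem 2.** *Let $X$ be any random vector in $\mathbb R^n$ with finite second moment, and let $q$ be $s$-stable. Then for every convex $\phi:\mathbb R^n\to\mathbb R$,*

$$\mathbb E\phi\big(X-q(X)\big)\le\mathbb E\phi(CsG).$$

**Example 1.** Let $\rho$ be squared error and $\tilde\rho(x,y)=\|x-y\|^r$ with $r>2$. By [1, Example 2], $\mathsf D_{\rho,\tilde\rho}(R,D)=\infty$ whenever $R>0$ and $D>\mathsf D_\rho(R)$, so near-optimality alone guarantees nothing.

Stability does give a guarantee. Apply Theorem 2 to a whole block of source vectors. The $\tilde\rho$-distortion per vector is then at most $(Cs)^r\,\mathbb E\|G\|^r$, with $G$ in $\mathbb R^m$. This holds at every blocklength, even if the source has memory. $\Diamond$

### B. Characterization of the Loss

Let $K$ be the unit ball of the norm and $K^\circ$ the unit ball of the dual norm. Let $\rho\in\Gamma$ have matrix $A$, and write $|z|_A^2=z^TAz$.

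Let $\delta(k)$ be the smallest radius such that at most $e^k$ balls of that radius, in the norm $|\cdot|_A$, cover $K$. Define

$$w(k)\triangleq\max_{u_1,\dots,u_N\in K^\circ,\ N\le e^k}\ \mathbb E\max_{i\le N}\big|\langle u_i,A^{-1/2}G\rangle\big|,\qquad \mathsf F(k)\triangleq\frac{\delta(k)^2w(k)^2}{k}.$$

**Theorem 3.** *For every $\rho\in\Gamma$, every $\tilde\rho\in\widetilde\Gamma$, and every $k\ge4$,*

$$c\,\mathsf F(8k)\le\mathsf L_{\rho,\tilde\rho}(k)\le C\,\mathsf F(k/4).$$

*Remark.* The two factors correspond to two parts of a worst-case source. One part is harmless in the true norm but attracts the rate of the squared-error code. It keeps the slope $s^2$ as large as about $\delta(k)^2/k$. The other part is cheap to describe, but it is subgaussian at that slope, so the code ignores it. Its true norm can be as large as about $s\,w(k)$.

### C. The Loss of the Best Weighting

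Define

$$\mathsf L^*(m,k)\triangleq\sup_{\tilde\rho\in\widetilde\Gamma}\ \inf_{\rho\in\Gamma}\ \mathsf L_{\rho,\tilde\rho}(k).$$

**Theorem 4.** a) *For $0<k\le m$,*

$$c\min\Big\{m,\ \frac{m^2}{k^2}\log m\Big\}\le\mathsf L^*(m,k)\le C\min\Big\{m,\ \frac{m^2}{k^2}\,\log m\,\log\frac{em}k\Big\}.$$

b) *For $k\ge m$,*

$$c\,e^{-2k/m}\log m\le\mathsf L^*(m,k)\le C\,e^{-2k/m}\log m .$$

c) *If the supremum is restricted to norms with a $1$-unconditional basis, then* a) *holds with the factor $\log(em/k)$ deleted.*

Part c) covers every norm that depends only on the magnitudes of the coefficients of an invertible transform.

Theorem 4 identifies three regimes for the worst norm.

- Up to $\sqrt{m\log m}$ extra nats do not improve on the factor $m$ by more than a constant.
- Any fixed positive number of extra nats per dimension reduces the loss to order $\log m$.
- The loss falls to $1$ at $k=\frac m2\log\log m+O(m)$.

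Thus every norm has a weighting with the following property. For every source and rate, every asymptotically optimal code for that weighting with $\frac12\log\log m+C$ extra nats per dimension does at least as well as the best code for the norm.

Let $\mathsf L_p^*(m,k)$ be defined like $\mathsf L^*(m,k)$, with the supremum restricted to the measures (1).

**Theorem 5.** *For $2\le p<\infty$ there is a constant $C_p$ such that, for $0<k\le m$,*

$$c\le\frac{\mathsf L_p^*(m,k)}{\min\{m,\ \frac mk\log\frac{em}k\}^{1-2/p}}\le C_p .$$

**Example 2.** Take $p=4$. Without extra rate, the loss can be of order $\sqrt m$. With $\varepsilon\le1$ extra nats per pixel, it is at most $C\sqrt{\varepsilon^{-1}\log(e/\varepsilon)}$, whatever the transform, the source, and the image size. For large images, no choice of weights improves this order. $\Diamond$

### D. Log-Concave Sources

So far the weights were fixed before the source. Adapting them to a log-concave source avoids the need for extra rate.

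**Theorem 6.** *Let $P$ have a log-concave density, let $R>0$, and let $\tilde\rho\in\widetilde\Gamma$. There is $\rho\in\Gamma$, depending on $P$, $R$, and $\tilde\rho$, such that*

$$\mathsf M_{\rho,\tilde\rho}(R)\le C(\log m)^2\,\mathsf D_{\tilde\rho}(R).$$

*If $\tilde\rho$ has the form* (1) *with $2\le p<\infty$, then $(\log m)^2$ can be replaced by $p^2$.*

*Remark.* For general norms, a factor $c\log m$ is unavoidable, even for Gaussian sources. See (11) below.

## III. Proofs

### A. Preliminaries

We use the following known results.

**(K1)** [11, Theorem 1.1]. Suppose $S$ is centered and $\mathbb P(|\langle u,S\rangle|>st)\le2e^{-t^2/2}$ for all unit vectors $u$ and all $t\ge0$. Then $\mathbb E\phi(S)\le\mathbb E\phi(CsG)$ for every convex $\phi$. In particular, this holds for every $s$-subgaussian $S$.

**(K2)** Borell's lemma [15]. If $Z$ is log-concave, $f$ is a seminorm, and $p\ge1$, then $(\mathbb Ef(Z)^p)^{1/p}\le Cp\,\mathbb Ef(Z)$.

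**(K3)** Sudakov's inequality [15]. If $u_1,\dots,u_N$ are at mutual distances at least $r$, then $\mathbb E\max_i\langle u_i,G\rangle\ge cr\sqrt{\log N}$. In particular, $\mathbb E\|G\|_\infty\ge c\sqrt{\log(2n)}$ in $\mathbb R^n$.

**(K4)** [12]. Every norm on $\mathbb R^m$ admits a linear change of coordinates after which, with $A=I$,

$$\mathbb E\|G\|\le C\sqrt{m\log m},\qquad \delta(k)\le\begin{cases}C\sqrt{(m/k)\log(em/k)},&1\le k\le m,\\ Ce^{-k/m},&k\ge m.\end{cases}$$

The bound on $\delta$ is Theorem 1.1 of [12], in the form of equation (4) there. The bound on $\mathbb E\|G\|$ follows from Theorem 1.3 of [12] for the polar body, together with Santaló's inequality. Both are proved there in the same position; see Sections 1.3.4 and 1.4 of [12].

**(K5)** Figiel and Tomczak-Jaegermann, and Pisier; see [12, Section 1.3.2]. Let $\|\cdot\|_*$ be the dual norm. A norm with a $1$-unconditional basis admits a linear change of coordinates after which $\mathbb E\|G\|\,\mathbb E\|G\|_*\le Cm\sqrt{\log m}$.

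**(K6)** [13, Theorem 1.2], which combines work of Eldan and Lehec, Bizeul and Klartag, Chen and Klartag, and Letwin. If $Z$ is centered and log-concave in $\mathbb R^m$ with identity covariance, then $\mathbb E\|Z\|$ and $\mathbb E\|G\|$ are within a factor $C\sqrt{\log m}$ of each other, for every norm.

**(K7)** The slicing theorem [16]. A log-concave density on $\mathbb R^j$ with identity covariance is bounded by $C^j$.

We also need two elementary estimates. First, let $f$ be a norm on $\mathbb R^n$ that is invariant under signed permutations, and let $T$ be positive definite. Averaging $OTO^T$ over signed permutation matrices $O$ gives $(\operatorname{tr}T/n)I$. By convexity and the inequality of arithmetic and geometric means,

$$\mathbb Ef(TG)\ge(\det T)^{1/n}\,\mathbb Ef(G). \tag{4}$$

Second, suppose that at most $e^{24n}$ balls of radius $r$ in the norm $|\cdot|_A$ cover $[-1,1]^n$. Comparing volumes gives

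$$r\ge c\sqrt n\,(\det A)^{1/(2n)}. \tag{5}$$

### B. Proof of Theorem 1

**Lemma 7.** *Let $\mathbb E|Z|^2<\infty$ and $s>0$. The functional*

$$J=I(Z;V)+\frac{\mathbb E|Z-V|^2}{2s^2}$$

*has a minimizer among all conditional laws of $V$ given $Z$. For every minimizer, $V=\mathbb E(Z|V)$ and $Z-V$ is $s$-subgaussian.*

*Proof.* Along a minimizing sequence, $\mathbb E|V|^2$ is bounded, so the joint laws are tight. Both terms of $J$ are lower semicontinuous under weak convergence. Hence a minimizer exists.

Replacing $V$ by $\mathbb E(Z|V)$ does not increase the mutual information, and it lowers the squared error by $\mathbb E|V-\mathbb E(Z|V)|^2$. So $V=\mathbb E(Z|V)$ for a minimizer.

For a probability measure $\nu$, put

$$N_\nu(z)=\int e^{-|z-v|^2/2s^2}\nu(dv),\qquad Q^\nu(dv|z)=\frac{e^{-|z-v|^2/2s^2}\nu(dv)}{N_\nu(z)} .$$

Write $D(\cdot\|\cdot)$ for relative entropy. Every conditional law $Q$ satisfies

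$$\mathbb E D\big(Q(\cdot|Z)\,\|\,\nu\big)+\frac{\mathbb E|Z-V|^2}{2s^2}=-\mathbb E\log N_\nu(Z)+\mathbb E D\big(Q(\cdot|Z)\,\|\,Q^\nu(\cdot|Z)\big).$$

The left side is at least $J$, with equality when $\nu$ is the law of $V$. It follows that the law $\nu$ of a minimizing $V$ maximizes $\mathbb E\log N_\nu(Z)$, and that the minimizing conditional law is $Q^\nu$.

Fix $u\in\mathbb R^m$. Let $\nu_u$ be the law of $V+u$, and let $\xi=N_{\nu_u}(Z)/N_\nu(Z)$. Comparing $\nu$ with $(1-\varepsilon)\nu+\varepsilon\nu_u$ gives

$$\mathbb E\,\varepsilon^{-1}\log\big(1+\varepsilon(\xi-1)\big)\le0 .$$

For $\varepsilon\le1/2$ the integrand is at least $-2\log2$. Letting $\varepsilon\to0$, Fatou's lemma yields $\mathbb E\xi\le1$. From the form of $Q^\nu$,

$$\mathbb E\xi=\mathbb E\exp\Big(\frac{|Z-V|^2-|Z-V-u|^2}{2s^2}\Big)=\mathbb E\exp\Big(\frac{\langle u,Z-V\rangle}{s^2}-\frac{|u|^2}{2s^2}\Big).$$

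Taking $u=s^2t$ proves the lemma. $\square$

Apply Lemma 7 to $Z=X-Y$, generating $V$ from $Z$ alone, and set $S=Z-V$. Then $S$ is $s$-subgaussian, and

$$\mathbb E|Z|^2=\mathbb E|S|^2+\mathbb E|V|^2. \tag{6}$$

Comparing the minimizer with the constant $0$, and using (6), gives $I(Z;V)\le\mathbb E|V|^2/2s^2$.

Now use $Y+V$ as a reconstruction of $X$. Its error is $S$, and

$$I(X;Y+V)\le I(X;Y)+I(X;V|Y)\le R+I(Z;V).$$

Hence, by (2),

$$\mathbb E|S|^2\ge\mathsf D_\rho(R)-s^2I(Z;V)\ge\mathsf D_\rho(R)-\tfrac12\mathbb E|V|^2 .$$

Together with (6), this gives $\mathbb E|V|^2\le2\Delta$.

Finally, (K1) gives $\mathbb E\|S\|^2\le Cs^2\mathbb E\|G\|^2$. By Jensen's inequality, $\|v\|^2\le|v|^2\,\mathbb E\|G\|^2$ for all $v$. These two bounds prove (3).

### C. Proof of Theorem 2

Condition on a cell of positive probability. Fix a unit vector $u$ and $t>0$. Let $\xi=\langle u,X-q(X)\rangle$, and let $\pi$ be the conditional probability of $\{\xi>t\}$. Since $\xi$ is centered, $\pi<1$.

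Suppose $\pi>0$, and cut the cell along $\{\xi=t\}$. The centroid of the part $\{\xi>t\}$ is at distance at least $t$ from the old centroid. So the conditional squared error falls by at least $\pi t^2$. The conditional entropy rises by the binary entropy of $\pi$, which is at most $\pi\log(e/\pi)$. Stability therefore forces

$$t^2\le2s^2\log(e/\pi).$$

Applying this to $u$ and $-u$, and averaging over the cells, gives

$$\mathbb P(|\xi|>t)\le\min\{1,\ 2e\cdot e^{-t^2/2s^2}\}\le2e^{-t^2/6s^2}.$$

The result follows from (K1).

### D. Proof of Theorem 3

Take $A=I$. For $j>0$, define

$$b(j)\triangleq\sup\{\mathbb E\|S\|^2:\ S\text{ is }1\text{-subgaussian},\ \mathbb E|S|^2\le2j\}.$$

**Lemma 8.** *If $R\ge0$, $j,d>0$, and $\mathsf D_\rho(R)\le d$, then $\mathsf M(R+j)\le(d/j)\,b(j)$.*

*Proof.* The function $\mathsf D_\rho$ is convex and nonnegative, so (2) holds at rate $R+j$ with $s^2=d/j$. For $\Delta\le d$, the vector $S$ of Theorem 1 satisfies $\mathbb E|S/s|^2\le2j$. Thus $\mathbb E\|S\|^2\le s^2b(j)$. The contribution of $V$ vanishes as $\Delta\to0$. $\square$

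**Lemma 9.** *For $j\ge1$, we have $b(j)\le Cw(j)^2$ and $w(8j)\le Cw(j)$.*

*Proof.* Let $N=\lfloor e^j\rfloor$. Choose $u_1,\dots,u_N\in K^\circ$ successively, each as far as possible from the preceding ones. Let $r$ be the largest distance from a point of $K^\circ$ to this set.

The $u_i$ are at mutual distances at least $r$, so (K3) gives $r\sqrt j\le Cw(j)$. Moreover, for all $z$,

$$\|z\|\le\max_i|\langle u_i,z\rangle|+r|z| .$$

For $S$ as in the definition of $b(j)$, (K1) and (K2) now give

$$\mathbb E\|S\|^2\le Cw(j)^2+4r^2j\le Cw(j)^2.$$

For the second claim, take at most $e^{8j}$ points of $K^\circ$, and write each as some $u_i$ plus a vector of length at most $r$. The usual bound on the expected maximum of Gaussian variables gives $w(8j)\le w(j)+Cr\sqrt j\le Cw(j)$. $\square$

*Upper bound.* Fix a source, $R>0$, and $D>\mathsf D_{\tilde\rho}(R)$. Choose $Y$ with $I(X;Y)\le R$ and $\mathbb E\|X-Y\|^2\le D$. Let

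$$T=\max\{1,\lceil\|X-Y\|/\sqrt D\rceil\}.$$

Then $\mathbb ET\le2$ and $\mathbb ET^2\le4$. The first inequality implies $H(T)\le2\log2$, since geometric distributions maximize entropy for a given mean.

The vector $X-Y$ lies in $T\sqrt D\,K$. Quantize it to a point $V$, using an optimal covering of $K$ by at most $e^k$ balls, scaled by $T\sqrt D$. Then

$$H(V)\le k+2,\qquad \mathbb E|X-Y-V|^2\le4D\,\delta(k)^2 .$$

Hence $\mathsf D_\rho(R+k+2)\le4D\,\delta(k)^2$. Apply Lemmas 8 and 9, and let $D\downarrow\mathsf D_{\tilde\rho}(R)$. This gives

$$\mathsf L(k+j+2)\le C\,\frac{\delta(k)^2w(j)^2}{j}\qquad(k\ge0,\ j\ge1). \tag{7}$$

Taking $j=k\ge1$ and using monotonicity, we get $\mathsf L(4k)\le C\,\mathsf F(k)$.

*Lower bound.* We show that

$$\mathsf L(k)\ge c\,\frac{\delta(8k)^2w(k)^2}{k}\qquad(k\ge1). \tag{8}$$

By Lemma 9, this completes the proof of the theorem.

We first construct the source. Write $\delta=\delta(8k)$ and $N=\lfloor e^{8k}\rfloor+1$, and set

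$$\sigma^2=\frac{\delta^2}{128\log N}.$$

Choosing points successively, we find $N$ points of $K$ at mutual distances at least $\delta$. Let $U_1$ be uniform on them.

Next, take points $u_i\in K^\circ$ that attain $w(k)$. Let $\iota$ record the index and the sign at which $\max_i|\langle u_i,G\rangle|$ is attained, and let

$$U_0=\frac\sigma2\,\mathbb E(G\,|\,\iota).$$

The vector $U_0$ takes at most $2e^k$ values. It is $(\sigma/2)$-subgaussian by Jensen's inequality. Pairing it with the signed point $\pm u_i$ selected by $\iota$ shows that

$$\mathbb E\|U_0\|\ge\frac\sigma2\,w(k). \tag{9}$$

Let $B$ be an independent fair bit. Put $X=U_0$ if $B=0$, and $X=x_0+U_1$ if $B=1$. We will let $|x_0|\to\infty$, so we may assume that $B$ is a function of $X$.

Consider the reconstruction that equals $X$ when $B=0$ and $x_0$ when $B=1$. Since $U_1\in K$, it shows that

$$\mathsf D_{\tilde\rho}(R)\le\tfrac12\qquad\text{for }R=\tfrac12k+\tfrac32\log2 .$$

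By Lemma 7, there is a $Y$ that minimizes $J=I(X;Y)+\mathbb E|X-Y|^2/2\sigma^2$. Put $R'=I(X;Y)$. Then $Y$ attains $\mathsf D_\rho(R')$, so

$$\mathsf M(R')\ge\mathbb E\|X-Y\|^2 .$$

For $i\in\{0,1\}$, write $I_i=I(X;Y|B=i)$ and $d_i=\mathbb E(|X-Y|^2\,|\,B=i)$.

We now bound $R'$ from below. Comparison with the reconstruction $Y=X$ gives $J\le H(X)\le2\log N$. Hence

$$d_1\le8\sigma^2\log N=\delta^2/16.$$

So given $B=1$, the support point nearest to $Y$ equals $X$ with probability at least $3/4$. By Fano's inequality,

$$R'\ge\tfrac12I_1\ge\tfrac12\big(\tfrac34\log N-\log2\big)\ge3k-\tfrac12\log2\ge R+k .$$

It remains to show that the code ignores $U_0$. The bound $J\le2\log N$ does not depend on $x_0$. As $|x_0|\to\infty$, the bit $B$ can therefore be recovered from $Y$ with vanishing error probability. Hence $\eta\triangleq H(B|Y)\to0$. We have

$$J=\log2-\eta+\frac{I_0+I_1}2+\frac{d_0+d_1}{4\sigma^2}.$$

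Compare $Y$ with the reconstruction that equals $0$ when $B=0$ and equals $Y$ when $B=1$. Its mutual information with $X$ is at most $\log2+I_1/2$. Optimality of $Y$ therefore implies

$$I_0+\frac{d_0-\mathbb E|U_0|^2}{2\sigma^2}\le2\eta. \tag{10}$$

Let $\mathbb E_0$ denote expectation given $B=0$. Since $U_0$ is $(\sigma/2)$-subgaussian, the Donsker–Varadhan inequality gives

$$\frac{\mathbb E_0\langle U_0,Y\rangle}{\sigma^2}\le I_0+\frac{\mathbb E_0|Y|^2}{8\sigma^2}.$$

Expanding $d_0=\mathbb E_0|U_0-Y|^2$, we see that the left side of (10) is at least $3\,\mathbb E_0|Y|^2/8\sigma^2$. Thus $\mathbb E_0|Y|^2\to0$. By (9),

$$\liminf_{|x_0|\to\infty}\mathbb E\|X-Y\|^2\ge\tfrac12\mathbb E\|U_0\|^2\ge\tfrac18\sigma^2w(k)^2 .$$

On the other hand, $R'\ge R+k$ gives

$$\mathsf M(R')\le\mathsf L(k)\,\mathsf D_{\tilde\rho}(R)\le\mathsf L(k)/2.$$

Hence $\mathsf L(k)\ge\sigma^2w(k)^2/4$. Since $\log N\le9k$, this proves (8).

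### E. Proof of Theorem 4

*Upper bounds.* John's theorem [15] gives a matrix $A$ with $\|z\|^2\le|z|_A^2\le m\|z\|^2$ for all $z$. For this weighting,

$$\mathsf M(R)\le\mathsf D_\rho(R)\le m\,\mathsf D_{\tilde\rho}(R),$$

so $\mathsf L(k)\le m$ for all $k$. This also settles a) and c) for $k<4$.

Next, use the coordinates of (K4), with $A=I$. Since $w(k)\le\mathbb E\|G\|$,

$$\mathsf F(k)\le C\,\frac{m^2}{k^2}\,\log m\,\log\frac{em}k\qquad(1\le k\le m).$$

Theorem 3 now gives the upper bound in a). By monotonicity, it also gives the upper bound in b) for $m\le k\le4m$. For $k\ge4m$, (7) with $j=m$ gives

$$\mathsf L(k)\le C\,\delta(k-m-2)^2\log m\le Ce^{-2k/m}\log m .$$

For c), use the coordinates of (K5). Applying (K3) to a packing of $K$ gives $\delta(k)\le C\,\mathbb E\|G\|_*/\sqrt k$ for $k\ge1$. Hence $\mathsf F(k)\le C(m/k)^2\log m$, and Theorem 3 applies.

*Lower bound in* a) *and* c). By monotonicity, it is enough to treat integers $k$ with $\sqrt{m\log(2m)}\le k\le m$.

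Let $\ell=\lfloor m/k\rfloor$. Split the coordinates into $\ell$ blocks of size $k$ and a possibly empty remainder. Let $\|z\|$ be the sum of the $\ell_\infty$ norms of these pieces. This norm is $1$-unconditional.

Let $A$ be arbitrary, with diagonal blocks $A_1,\dots,A_\ell$, and put

$$\alpha=\max_i(\det A_i)^{1/(2k)}.$$

The ball $K$ contains the cube $[-1,1]^k$ of each block. Project the centers of a covering of $K$ onto the subspace of that block, orthogonally with respect to $A$. Then (5) gives

$$\delta(8k)\ge c\alpha\sqrt k .$$

The dual ball contains every vector that has one entry $\pm1$ in each block and zeros elsewhere. The number of these vectors is $(2k)^\ell$, which is at most $e^k$ by the choice of $k$. So $w(k)$ is at least the sum, over the blocks, of the expected $\ell_\infty$ norm of $A^{-1/2}G$ on that block.

The covariance of this vector on block $i$ is the $i$th diagonal block of $A^{-1}$, which dominates $A_i^{-1}$. By (4) and (K3),

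$$w(k)\ge c\,\ell\sqrt{\log(2k)}/\alpha .$$

Now (8) gives $\mathsf L(k)\ge c\,\ell^2\log(2k)\ge c(m/k)^2\log m$.

*Lower bound in* b). Take the $\ell_\infty$ norm and $X\sim N(0,I)$. Let $Y=X+U$, with $U$ independent and uniform on $[-1,1]^m$. Then

$$I(X;Y)\le m\Big(\tfrac12\log\tfrac{8\pi e}3-\log2\Big)<m,$$

so $\mathsf D_{\tilde\rho}(m)\le1$.

For any $A$, reverse water-filling attains $\mathsf D_\rho(m+k)$ with a centered Gaussian error whose covariance has determinant $e^{-2(m+k)}$. By (4) and (K3), for every $\rho\in\Gamma$ and every $k\ge0$,

$$\mathsf M(m+k)\ge c\,e^{-2k/m}(\log m)\,\mathsf D_{\tilde\rho}(m). \tag{11}$$

### F. Proof of Theorem 5

*Upper bound.* By Lewis's theorem [17], after a linear change of coordinates there are unit vectors $u_i$ and weights $a_i>0$ such that

$$\|z\|^p=\sum_ia_i|\langle u_i,z\rangle|^p,\qquad\sum_ia_iu_iu_i^T=I .$$

In particular, $\sum_ia_i=m$. Take $A=I$. Since $p\ge2$, these identities and Hölder's inequality give

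$$\|z\|^2\le|z|^2\le m^{1-2/p}\|z\|^2 .$$

Hence $\mathsf L(k)\le m^{1-2/p}$, and $\mathsf D_\rho(R)\le m^{1-2/p}\mathsf D_{\tilde\rho}(R)$. The latter inequality and Lemma 8 give

$$\mathsf L(k)\le m^{1-2/p}\,b(k)/k. \tag{12}$$

To bound $b(k)$, let $S$ be $1$-subgaussian with $\mathbb E|S|^2\le2k$. Put $\xi_i=\langle u_i,S\rangle$ and $t^2=4\log(em/k)$. Split according to whether $|\xi_i|\le t$, and apply the Cauchy–Schwarz inequality to the tail. This gives

$$\mathbb E|\xi_i|^p\le t^{p-2}\,\mathbb E\xi_i^2+C_pe^{-t^2/4}.$$

Summing with the weights $a_i$ yields $\mathbb E\|S\|^p\le C_p\,k\,t^{p-2}$. Therefore

$$b(k)\le C_p\,k^{2/p}\big(\log(em/k)\big)^{1-2/p}.$$

Substituting in (12) proves the upper bound.

*Lower bound.* Take $\mathbf W=I$. Rescaling $A$ does not change the loss, so assume $\det A=1$.

First suppose $\log(2em)\le k\le3m$. Let $n\le m$ be the largest positive integer with $n\log(2em/n)\le k$. Then $n\log(2em/n)\ge k/2$.

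The ball $K$ contains $m^{-1/p}[-1,1]^m$, so (5) gives

$$\delta(8k)\ge c\,m^{1/2-1/p}.$$

The dual ball contains all vectors with exactly $n$ nonzero entries, each equal to $\pm n^{1/p-1}$. There are at most $(2em/n)^n\le e^k$ of them. Their largest inner product with $z$ is $n^{1/p-1}$ times the sum of the $n$ largest coordinate magnitudes of $z$.

This sum is a norm invariant under signed permutations. Its expectation at $G$ is at least $cn\sqrt{\log(2em/n)}$, as we see by applying (K3) to $n$ disjoint blocks of $\lfloor m/n\rfloor$ coordinates. By (4),

$$w(k)^2\ge c\,n^{2/p}\log(2em/n)\ge c\,n^{2/p-1}k .$$

So (8) gives $\mathsf L(k)\ge c(m/n)^{1-2/p}$.

Since $n\le k$, the definition of $n$ gives $m/n\ge(m/k)\log(em/k)$. This proves the bound for $\log(2em)\le k\le m$. At $k=\log(2em)$ we have $n=1$, so by monotonicity $\mathsf L(k)\ge c\,m^{1-2/p}$ for all smaller $k$.

### G. Proof of Theorem 6

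We first note that there is a function $\Phi$ on covariance matrices, monotone and homogeneous of degree one, such that

$$\Phi(\operatorname{Cov}Z)\le\mathbb E\|Z\|^2\le\Lambda\,\Phi(\operatorname{Cov}Z) \tag{13}$$

for every centered log-concave $Z$, possibly supported on a subspace.

- For a general norm, (K6) and (K2) give (13) with $\Phi(\Sigma)=c\,\mathbb E\|\Sigma^{1/2}G\|^2/\log m$ and $\Lambda=C(\log m)^2$.
- For (1), let $\mathbf w_i$ be the rows of $\mathbf W$, and take $\Phi(\Sigma)=c\big(\sum_i(\mathbf w_i^T\Sigma\mathbf w_i)^{p/2}\big)^{2/p}$ and $\Lambda=Cp^2$. The left inequality follows from Jensen's inequality and (K2), applied to each $\langle\mathbf w_i,Z\rangle$. The right one follows from $\mathbb E\|Z\|^2\le(\mathbb E\|Z\|^p)^{2/p}$ and (K2).

It suffices to find $\rho$ with $\mathsf M(R)\le C\Lambda\,\mathsf D_{\tilde\rho}(R)$. After an affine change of coordinates, $X$ is centered with identity covariance. Put $D=2\mathsf D_{\tilde\rho}(R)$, which is positive because $X$ has finite differential entropy.

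*A log-concave model of the optimal error.* Choose $Y_0$ with $I(X;Y_0)\le R$ and $\mathbb E\|X-Y_0\|^2\le D$. Let $X'$ be a conditionally independent copy of $X$ given $Y_0$, and let $\pi$ be the law of $X-X'$. Let $\nu$ be the law of the difference of two independent copies of $X$. By data processing and the triangle inequality,

$$D(\pi\|\nu)\le I(X;X')\le R,\qquad\mathbb E_\pi\|z\|^2\le4D .$$

Let $\mu$ be proportional to $e^{-\beta\|z\|^2}\nu(dz)$. As $\beta$ increases from $0$ to $\infty$, the divergence $D(\mu\|\nu)$ moves continuously from $0$ to $\infty$. Choose $\beta>0$ so that it equals $R$.

The measure $\mu$ minimizes $D(\cdot\|\nu)+\beta\,\mathbb E\|z\|^2$, so comparison with $\pi$ gives $\mathbb E_\mu\|z\|^2\le4D$. It is symmetric and log-concave. By (13), its covariance $\Sigma$ satisfies

$$\Phi(\Sigma)\le4D. \tag{14}$$

Let $E$ be spanned by $j$ orthonormal eigenvectors of $\Sigma$, with eigenvalues $\lambda_1,\dots,\lambda_j$. By (K7), the marginal $\nu_E$ has density at most $C^j$. Using the Gaussian upper bound on the differential entropy $h(\mu_E)$, we obtain

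$$R\ge D(\mu_E\|\nu_E)\ge-h(\mu_E)-j\log C\ge\frac12\sum_{i\le j}\log\frac{c_0}{\lambda_i} \tag{15}$$

for an absolute constant $c_0>0$.

*The weighting.* Put $\Sigma'=e^2\Sigma/c_0$. From now on, let $E$ be spanned by the eigenvectors of $\Sigma'$ with eigenvalues at most $1$. Let $j=\dim E$, let $\Pi$ be the orthogonal projection onto $E$, and let $\Pi^\perp=I-\Pi$. Define $A$ to equal $\Sigma'^{-1}$ on $E$ and $I/m$ on $E^\perp$.

Let $Y$ satisfy $I(X;Y)\le R$ and $\mathbb E|X-Y|_A^2\le\mathsf D_\rho(R)+\Delta$. We bound the two components of its error separately. Below, $o(1)$ refers to $\Delta\to0$, uniformly in $Y$.

*The error on $E^\perp$.* The reconstruction $\mathbb E(X|Y)$ has $\rho$-distortion at least $\mathsf D_\rho(R)$. By orthogonality, $\mathbb E|\mathbb E(X|Y)-Y|_A^2\le\Delta$. Jensen's inequality then gives

$$\mathbb E\|\Pi^\perp(X-Y)\|^2\le4\,\mathbb E\|\Pi^\perp X\|^2+o(1).$$

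The vector $\Pi^\perp X$ is log-concave, and its covariance $\Pi^\perp$ is dominated by $\Sigma'$. By (13) and (14), the right side is at most $C\Lambda D+o(1)$.

*The error on $E$.* We may assume $j\ge1$. By (15),

$$\tfrac12\log\det(\Sigma'|_E)^{-1}\le R-j.$$

Apply to $\Pi X$ the linear Gaussian test channel with error covariance $\Sigma'|_E$, and reconstruct $\Pi^\perp X$ by zero. Its mutual information is at most that for a Gaussian input, and hence at most $R-j$. This shows that

$$\mathsf D_\rho(R-j)\le j+1\le2j.$$

By convexity, (2) holds at rate $R$ with $s^2=2$.

Theorem 1, applied in the metric $|\cdot|_A$, gives $X-Y=S+V$. Here $A^{1/2}S$ is $\sqrt2$-subgaussian and $\mathbb E|V|_A^2\le2\Delta$. Since $\Pi S=\Sigma'^{1/2}\Pi A^{1/2}S$, we get from (K1), (13), and (14) that

$$\mathbb E\|\Pi S\|^2\le C\,\mathbb E\|\Sigma'^{1/2}\Pi G\|^2\le C\Lambda D .$$

Combining the two components and letting $\Delta\to0$ gives $\mathsf M(R)\le C\Lambda D$, as required.

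## IV. Conclusion

We have quantified the loss from designing for weighted squared error when the true distortion is a squared norm. For weights fixed before the source, the loss is determined up to constants by two geometric quantities. It can always be removed with $\frac12\log\log m+O(1)$ extra nats per dimension, and no smaller leading term works for all norms. We have not tried to optimize the constants.

Two gaps remain. First, for general norms and $\sqrt{m\log m}<k<m$, the bounds of Theorem 4 differ by up to a factor $\log(em/k)$. The proof of part c) shows that the lower bound is the true order if (K5) holds for every norm, which is the conjecture recorded in [13, Conjecture 1.8]. Second, for log-concave sources with adapted weights and no extra rate, we have only placed the worst-case loss between $c\log m$ and $C(\log m)^2$.
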